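\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{A Lipschitz constraint can raise the width needed for uniform
approximation from polynomial to $e^{\Theta(\sqrt d)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every small fixed $\eps>0$, we construct $1$-Lipschitz functions on the
unit ball of $\R^d$ which one layer networks of polynomial width approximate
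uniformly within $\eps$, but for which $1$-Lipschitz one layer networks need
width $e^{\Theta(\sqrt d)}$. The lower bound holds for all continuous
activation functions and unrestricted weights. If $\eps$ may depend on $d$, a
superpolynomial gap of this kind sets in at $\eps=d^{-1/2}$, up to logarithmic
factors.
\end{abstract}

\section{Introduction and main results}

Let $K$ be the closed unit ball of $\R^d$ for the Euclidean norm $|\cdot|$, and
write $\|f\|_{\infty,K}=\sup_{x\in K}|f(x)|$. The functions that are
$L$-Lipschitz on $K$ form the set $\Lip_{L,K}$, where $L=\infty$ means that
there is no constraint. Let $\varphi$ be the ReLU, or a $C^\infty$ function
that is not a polynomial. We denote by $N^m$ the networks with one hidden layer
of width $m$, and by $\mathcal R^m$ the sums of $m$ ridge functions:
\[
N^m=\Big\{b+\sum_{i=1}^m \alpha_i\,\varphi(\ip{w_i}{\cdot}+c_i)\Big\},
\qquad
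\mathcal R^m=\Big\{\sum_{i=1}^m g_i(\ip{w_i}{\cdot}):
|w_i|=1,\ g_i\in C(\R)\Big\}.
\]
No bound is placed on any parameter. The set $\mathcal R^m$ contains all one
layer networks of width $m$, whatever continuous activation functions they use.
Our object of study is the least width
\[
m_L(f,\eps):=\min\big\{m:\ \|f-h\|_{\infty,K}\le\eps
\text{ for some } h\in N^m\cap\Lip_{L,K}\big\}.
\]

Eckstein \cite{eckstein} proved that $m_L(f,\eps)$ is finite, and bounded over
$f\in\Lip_{L,K}$, for all $L<\infty$ and $\eps>0$. Hence a Lipschitz
constraint, as imposed on Wasserstein critics \cite{arjovsky} and on certifiably
robust classifiers, is harmless if the width is unlimited. We ask whether it is
also harmless for networks of moderate size. Suppose that a small network is
uniformly close to a Lipschitz function. Is there a small \emph{Lipschitz}
network that does about as well?

Work after \cite{eckstein} has given density and approximation rates for deep
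Lipschitz networks, also with constraints on the individual layers (see, e.g.,
\cite{gonzalez,goujon,hong,murari}). The obstructions in \cite{anil,huster}
concern particular ways of enforcing the constraint, rather than the Lipschitz
constant itself. The law of robustness \cite{bln,bs,shmalo} does concern the
Lipschitz constant. It deals with fitting noisy labels at finitely many points,
and the price of the constraint there is a polynomial factor. Exponential lower
bounds for one layer networks are known \cite{daniely,eldan}, even for
$O(1)$-Lipschitz targets on $K$ at constant accuracy if the weights are at most
exponential \cite{srv}, but those targets are already hard without the
constraint. The following theorem answers our question in the negative.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, whenever
$d^{-1/2}\le\eps\le c$, some smooth function $f\in\Lip_{1,\R^d}$ has the
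following properties.
\begin{itemize}
\item[(i)] For every $L\in[1,\infty]$,
\[
m_L(f,\eps)\le d^{\,C}\exp\big(C\eps\sqrt d/L\big).
\]
\item[(ii)] Some network with two hidden layers of width at most $d^{\,C}$ is
$1$-Lipschitz on $K$ and within $\eps$ of $f$ on $K$.
\item[(iii)] If $L\ge1$ and $h\in\mathcal R^m\cap\Lip_{L,K}$ satisfies
$\|f-h\|_{\infty,K}\le c$, then
\[
L\,\log(md)\,\min\{L,\log(md)\}\ \ge\ \frac{c\,\eps\sqrt d}{\log(1/\eps)}.
\]
\item[(iv)] There are probability measures $\mu,\nu$ on $K$ with
$\int f\,d(\mu-\nu)\ge 4c$ and
\[
\int h\,d(\mu-\nu)\le\frac{C\log(1/\eps)\log^2(md)}{\eps\sqrt d}
\qquad\text{for all $m$ and all } h\in\mathcal R^m\cap\Lip_{1,K}.
\]
\end{itemize}
\end{theorem}

For fixed $\eps\le c$ and fixed $L\in[1,\infty)$, parts (i) and (iii) give
\[
m_\infty(f,\eps)\le d^{\,C}
\qquad\text{and}\qquad
m_L(f,\eps)=e^{\Theta(\sqrt d)}\qquad(d\to\infty).
\]
The lower bound persists when the Lipschitz network is allowed the error $c$,
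which may be arbitrarily large compared with $\eps$. It remains
superpolynomial for $L=d^{a}$ with any fixed $a<1/2$.

The unconstrained network $g$ from part (i) is accurate at every point of $K$.
It therefore satisfies $|g(x)-g(x')|\le|x-x'|+2\eps$ on $K$, and is robust
against all input perturbations up to the additive term $2\eps$. The entire cost
comes from removing this term. By part (ii), the theorem is also a separation
between one and two hidden layers which exists only under the constraint. Part
(iv) gives two measures at constant Wasserstein distance which $g$ tells apart,
and which no $1$-Lipschitz one layer critic of polynomial width tells apart.

The second result shows that the quantity $\eps\sqrt d$ in Theorem
\ref{thm:main} is the correct one. It follows from the standard technique of
randomized smoothing (see, e.g., \cite{duchi}).

\begin{theorem}\label{thm:repair}
Let $f\in\Lip_{1,K}$ and $\eps>0$. Suppose that $\|f-g\|_{\infty,K}\le\eps$ for
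some $g\in\mathcal R^m$ whose profiles $g_i$ are $W$-Lipschitz on $[-1,1]$.
Then, for $\delta\in(0,1]$, $L=1+3\eps\sqrt d/\delta$ and an absolute constant
$C$,
\[
m_L(f,2\eps+2\delta)\le Cm\Big(1+\frac{mW\sqrt d}{\eps\delta}\Big).
\]
If $\eps\sqrt d\le1$, then also
$m_1\big(f,7(\eps\sqrt d)^{1/2}\big)\le Cm(1+mW/\eps^2)$.
\end{theorem}

Consider $1$-Lipschitz targets that can be approximated within $\eps$ with $m$
and $W$ polynomial in $d$. The proof of Theorem \ref{thm:main} shows that its
target is one of these. The two theorems together give the following.
\begin{itemize}
\item If $\eps=o(d^{-1/2})$, then $1$-Lipschitz networks of polynomial width
always achieve an error $o(1)$. If $\eps=d^{-1/2}\log^3d$, they may fail to
achieve the error $c$.
\item If $d^{-1/2}\le\eps\le c/4$, then the error $c$ is always achieved at
polynomial width with Lipschitz constant $O(\eps\sqrt d)$. This constant is
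optimal up to a factor $O(\log^3d)$.
\end{itemize}
Thus no method of making a one layer network Lipschitz, at polynomial width,
improves substantially on randomized smoothing in the worst case. Kornowski and
Shamir \cite{kornowski} proved a statement of a similar flavor for the
Lipschitz constant of the gradient and algorithms with oracle access. Our lower
bound concerns the existence of a network, however it is found. We leave open
whether other targets produce a gap larger than $e^{\Theta(\sqrt d)}$. Also,
parts (i) and (iii) do not match when $L$ is an intermediate power of $d$.

The proof borrows several ideas. The low rank of a ridge sum in each degree of
an orthogonal expansion was used by Daniely \cite{daniely}. The passage from
small nuclear norm to low polynomial degree is modeled on communication
complexity \cite{razborov,sherstov}, and degree lower bounds through
Bernstein's and Markov's inequalities are classical (see, e.g., \cite{nisan}).
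The nearest point construction in Lemma \ref{lem:frame} follows Rothvoss
\cite{rothvoss}. The appendix adapts arguments from \cite{barron,pinkus}.

\section{Proof of Theorem \ref{thm:main}}

The target is close to a cubic polynomial $\frac1n\sum_i\eta_i\ip{v_i}{\xi}^2$
in bounded features $\xi,\eta$ of the input. At each input, a few of the numbers
$\ip{v_i}{\xi}^2$ may be very large. They contribute little to the value, but
they dominate the gradient. A second hidden layer can truncate them, and we
show that a single layer has no cheap substitute for this operation.

Subsections \ref{sub:target} and \ref{sub:upper} contain the construction and
the upper bounds. In Subsection \ref{sub:poly}, an averaging operator turns a
Lipschitz element of $\mathcal R^m$ into a Lipschitz polynomial of degree
$O(\log(md))$. Subsection \ref{sub:test} provides a linear functional which is
large on the averaged target and small on all such polynomials. The lower
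bounds are deduced in Subsection \ref{sub:lower}.

\subsection{Parameters and conventions}

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend
on $c$. The statement of the theorem becomes weaker as $c$ decreases, so we take
$c$ as small as needed. Since $d^{-1/2}\le\eps\le c$, this makes $\eps$ small
and $d$ large. Set
\[
n:=\lfloor d/4\rfloor,\qquad D:=\lceil\eps n\rceil,\qquad
\theta:=3\sqrt{\log(1/\eps)/D}.
\]
Then
\begin{equation}\label{eq:par}
\frac{\sqrt d}{5}\le\eps n\le D\le2\eps n\le n,\qquad
D^{-1/2}\le\theta\le\frac1{10},\qquad
\theta^2\sqrt n\lesssim\frac{\log(1/\eps)}{\eps\sqrt d}.
\end{equation}
We split the first $2D+2n\le d$ coordinates of $x\in\R^d$ into blocks
$x^1,x^2\in\R^D$ and $x^3,x^4\in\R^n$. The target will not depend on the other
coordinates.

We use two facts about a standard Gaussian vector $\gamma$. First, for a closed
set $A$ of positive measure and $t>0$, one has \cite{maurey}
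\begin{equation}\label{eq:conc}
\PP(\dist(\gamma,A)>t)\le e^{-t^2/4}/\PP(\gamma\in A).
\end{equation}
Second, by \v{S}id\'ak's inequality \cite{sidak}, the probability that $\gamma$
lies in each of finitely many symmetric slabs is at least the product of the
individual probabilities.

\subsection{Construction of the target}\label{sub:target}

The vectors $v_i$ below define the target. The vectors $a_i$ are needed only for
the lower bounds.

\begin{lemma}\label{lem:frame}
There are vectors $v_1,\dots,v_n$ and unit vectors $a_1,\dots,a_n$ in $\R^D$
such that
\begin{itemize}
\item[(a)] $|v_i|\le2$ and $\ip{v_i}{a_i}\ge1/2$ for all $i$;
\item[(b)] $|a_{ij}|\le\theta$ for all $i,j$, and $|\ip{a_i}{a_l}|\le\theta$ for
all $i\ne l$;
\item[(c)] if $|z|\le\sqrt D$ and $s_i=\ip{v_i}{z}$, then
$\sum_i\min\{\eps s_i^4,s_i^2\}\lesssim D$ and $\sum_is_i^2\lesssim n$.
\end{itemize}
\end{lemma}

\begin{proof}
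Let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussian vectors in
$\R^D$, and set $v_i=\gamma_i/\sqrt D$ and $r=2\sqrt{\log(1/\eps)}$. Recursively,
let $u_i$ be the point nearest to $\gamma_i$ in
\[
A_i=\{u\in[-r,r]^D:\ |\ip{u}{a_l}|\le r\text{ for all }l<i\},
\]
and let $a_i=u_i/|u_i|$, which is defined almost surely. The set $A_i$ is
independent of $\gamma_i$. By \v{S}id\'ak's inequality, its Gaussian measure is at
least $(1-e^{-r^2/2})^{2n}=(1-\eps^2)^{2n}\ge e^{-4\eps D}$. By
\eqref{eq:conc} and the concentration of $|\gamma_i|$, the inequalities
\[
|\gamma_i-u_i|\le\sqrt D/10,\qquad \big||\gamma_i|-\sqrt D\big|\le\sqrt D/10
\]
fail with a probability that is exponentially small in $D$. As $n\le25D^2$, they
hold for all $i$ with probability at least $3/4$. In that event
$|u_i|\ge0.8\sqrt D$ and $\ip{\gamma_i}{a_i}\ge|u_i|-|\gamma_i-u_i|\ge0.7\sqrt D$,
which gives (a) and (b).

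Let $\Gamma$ be the matrix with rows $\gamma_i$. The convex set
$A=\{s\in\R^n:\sum_is_i^4\le6n\}$ has Gaussian measure at least $1/2$, by
Markov's inequality. Take a $1/2$-net of the unit sphere of $\R^D$ with at most
$5^D$ points. By \eqref{eq:conc}, with probability at least
$1-2\cdot5^De^{-4D}\ge3/4$, all points $e$ of the net satisfy
$\dist(\Gamma e,A)\le4\sqrt D$. The convex hull of the net contains the ball of
radius $1/2$. Hence, for $|z|\le\sqrt D$, the vector $s=\Gamma z/\sqrt D$ splits
as $s'+s''$ with $\sum_i(s_i')^4\le96n$ and $|s''|^2\le64D$. Distinguishing which
of $|s_i'|$ and $|s_i''|$ is larger, we get
\[
\min\{\eps s_i^4,s_i^2\}\le16\eps(s_i')^4+4(s_i'')^2 .
\]
This proves the first bound in (c). The second follows from
$s_i^2\le1+\eps^{-1}\min\{\eps s_i^4,s_i^2\}$.
\end{proof}

Define features $\xi:\R^d\to[-1,1]^D$ and $\eta:\R^d\to[-1,1]^n$ by
\[
\xi_j(x)=\sin(4\sqrt D\,x^1_j)\sin(4\sqrt D\,x^2_j),\qquad
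\eta_i(x)=\sin(4\sqrt n\,x^3_i)\sin(4\sqrt n\,x^4_i).
\]
These maps are $4\sqrt D$-Lipschitz and $4\sqrt n$-Lipschitz, respectively. Put
$\psi_T(s)=2T^2(1-\cos(s/T))$ and $\psi_\infty(s)=s^2$, and let
\[
F_T(x):=\frac1n\sum_{i=1}^n\eta_i(x)\,\psi_T(s_i(x)),\qquad
s_i(x):=\ip{v_i}{\xi(x)}.
\]

\begin{lemma}\label{lem:FT}
There is an absolute constant $C_1\ge1$ such that, on $\R^d$ and for all
$T\ge\eps^{-1/2}$, we have $|F_\infty|\le C_1$ and $|F_T-F_\infty|\le C_1\eps$,
and $F_T$ is $C_1T\sqrt\eps$-Lipschitz.
\end{lemma}

\begin{proof}
From $0\le\psi_T(s)\le\min\{s^2,4T^2\}$, Taylor's formula and $T^2\eps\ge1$, we
obtain
\[
0\le s^2-\psi_T(s)\le\min\{\eps s^4,s^2\},\qquad
\psi_T(s)^2\le4T^2\min\{\eps s^4,s^2\},\qquad|\psi_T'(s)|\le2|s|.
\]
Lemma \ref{lem:frame}(c) now gives the first two claims. Regard $F_T$ as a
function of $(\xi,\eta)$. Its gradient in $\eta$ has norm
$\frac1n(\sum_i\psi_T(s_i)^2)^{1/2}\lesssim T\sqrt D/n$. Its derivative in $\xi$
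along a unit vector $e$ is at most
\[
\frac2n\Big(\sum_is_i^2\Big)^{1/2}\Big(\sum_i\ip{v_i}{e}^2\Big)^{1/2}
\lesssim\frac1n\sqrt n\sqrt{n/D}=D^{-1/2}.
\]
By the chain rule, the gradient in $x$ has norm
$\lesssim T\sqrt{D/n}+1\lesssim T\sqrt\eps$.
\end{proof}

For $L\in[1,\infty]$ we set
\[
f_L:=\frac{1}{4C_1}F_{L/\sqrt\eps},\qquad\text{and}\qquad f:=f_1 .
\]
By Lemma \ref{lem:FT}, the function $f_L$ is $L/4$-Lipschitz and
$|f_L-f|\le\eps/2$ on $\R^d$.

\subsection{Proof of Theorem \ref{thm:main}: upper bounds}\label{sub:upper}

For a countable sum $u(x)=\sum_\omega c_\omega e^{\mathrm i\ip{\omega}{x}}$, let
$\|u\|_{\mathcal B}=\sum_\omega|c_\omega|(1+|\omega|)^2$. The functions $\eta_i$
and $s_i$ are finite sums of this form with $|\omega|\le3\sqrt d$. The sum
$\sum_\omega|c_\omega|$ is at most $1$ for $\eta_i$, and at most
$\sum_j|v_{ij}|\le2\sqrt D$ for $s_i$. Hence
$\|\eta_is_i^j\|_{\mathcal B}\le16d(j+1)^2(2\sqrt D)^j$, and the power series of
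$\psi_T$ yields
\[
\|F_T\|_{\mathcal B}\lesssim dD\sum_{j\ge2}\frac{(j+1)^2}{j!}
\Big(\frac{2\sqrt D}{T}\Big)^{j-2}\lesssim d^2e^{2\sqrt D/T}.
\]
Thus $\|f_L\|_{\mathcal B}\lesssim d^2e^{2\eps\sqrt d/L}$. Lemma
\ref{lem:net}(b) in the appendix, with $\sigma=\eps/2$, gives a network $h$ of
the width stated in (i) such that $h-f_L$ is $\eps/2$-Lipschitz and bounded by
$\eps/2$ on $K$. Then $h\in\Lip_{L,K}$ and $\|f-h\|_{\infty,K}\le\eps$, which
proves (i). For $L=\infty$, the same lemma shows that $h$ meets the assumption
of Theorem \ref{thm:repair} with $m,W\le d^{O(1)}$.

For (ii), fix a smooth periodic function $\chi$ with $\chi(t)=t$ on $[-1,1]$.
Let $G(t,s)=\chi(t)\psi_{1/\sqrt\eps}(s)/(4C_1)$ and $V_i=(\eta_i,s_i)$, so that
$f=\frac1n\sum_iG\circ V_i$. The $\mathcal B$-norms of $\eta_i$, $s_i$ and
$G(d\,\cdot)$ are at most $d^{O(1)}$, and so are their first and second
derivatives. Let $\sigma\in(0,1]$. By Lemma \ref{lem:net}(b), there are one
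layer networks $\tilde V_i$ and $\tilde G$ of width $(d/\sigma)^{O(1)}$ for which
the following differences are $\sigma$-Lipschitz and bounded by $\sigma$:
$\tilde V_i-V_i$ on $K$, and $\tilde G-G$ on the disc of radius $d$. This disc
contains $\tilde V_i(K)$. By the chain rule,
\[
\tilde G\circ\tilde V_i-G\circ V_i
=(\tilde G-G)\circ\tilde V_i+(G\circ\tilde V_i-G\circ V_i)
\]
has supremum and Lipschitz constant at most $\sigma d^{O(1)}$ on $K$. Both are at
most $\eps/2$ if $\sigma$ is a suitable fixed negative power of $d$. The network
$\frac1n\sum_i\tilde G\circ\tilde V_i$ then satisfies (ii).

\subsection{From ridge sums to polynomials}\label{sub:poly}

Let $\rho=1/20$. For $p=(z,y)\in[-1,1]^D\times[-1,1]^n$, let $\PP_p$ be the law
of a pair $(X,X')\in\R^{D+n}\times\R^{D+n}$ which has the density
\[
\prod_{j=1}^{D+n}\big(1+\rho\,p_j\sin X_j\sin X_j'\big)
\]
with respect to the standard Gaussian measure $\PP_0$. Under $\PP_p$, each of $X$
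and $X'$ is standard Gaussian. Write $X=(X^1,X^3)$ and $X'=(X^2,X^4)$. Let
$\Pi(X,X')\in K$ be the point whose four blocks are the nearest point
projections of
\[
\frac{X^1}{4\sqrt D},\qquad\frac{X^2}{4\sqrt D},\qquad
\frac{X^3}{4\sqrt n},\qquad\frac{X^4}{4\sqrt n}
\]
onto the centered balls of radius $1/2$, and whose other coordinates vanish. For
$h\in C(K)$, define
\[
\Phi_h(p):=\E_p\,h(\Pi(X,X')).
\]
This is a multi-affine polynomial on the cube $[-1,1]^{D+n}$, that is, it has
degree at most one in each variable. It depends linearly on $h$, and
$|\Phi_h|\le\|h\|_{\infty,K}$. All estimates for such polynomials are meant on
the cube.

\begin{lemma}\label{lem:poly}
Let $h\in\Lip_{L,K}$ with $L<\infty$.
\begin{itemize}
\item[(a)] We have $|\nabla_z\Phi_h|\le L/\sqrt D$ and
$|\nabla_y\Phi_h|\le L/\sqrt n$.
\item[(b)] If also $h\in\mathcal R^m$, there is a multi-affine polynomial $\Psi$
of degree at most $k$, where $1\le k\lesssim\log(md)$, such that
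$|\Phi_h-\Psi|\le L/d$ and $|\nabla_y\Psi|\le2L/\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
Subtracting a constant, we may assume $h(0)=0$. Then $H=h\circ\Pi$ satisfies
$|H|\le L$.

(a) The function $b(t)=e^{t^2/2}\int_t^\infty e^{-r^2/2}\sin r\,dr$ is even and
bounded by $\sqrt{\pi/2}$, and $(b(t)e^{-t^2/2})'=-e^{-t^2/2}\sin t$.
Integration by parts in $X_j$ gives
\[
\frac{\partial\Phi_h}{\partial p_j}(p)
=\E_p\Big[\frac{\partial H}{\partial X_j}\cdot
\frac{\rho\,b(X_j)\sin X_j'}{1+\rho\,p_j\sin X_j\sin X_j'}\Big].
\]
The last fraction is at most $1$ in absolute value, so
$(\partial\Phi_h/\partial p_j)^2\le\E_p(\partial H/\partial X_j)^2$. We sum over
$j$ in each block and use that $H$ is $L/\sqrt D$-Lipschitz in $X^1$ and
$L/\sqrt n$-Lipschitz in $X^3$.

(b) Regard $H(X,X')$ as the kernel of an operator $H$ on the Gaussian space
$L^2(\R^{D+n})$. Its Hilbert--Schmidt norm is at most $L$. Let $P_j$ be the
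orthogonal projection onto the span of the Hermite polynomials of total degree
$j$. We claim that
\begin{equation}\label{eq:rank}
\operatorname{rank}(P_jH)\le m(j+1)^4 .
\end{equation}
Indeed, a single ridge function of $h$ contributes a bounded kernel that depends
on $X$ only through
\[
\ip{e}{X^1},\quad|X^1|^2,\quad\ip{e'}{X^3},\quad|X^3|^2
\]
for some unit vectors $e,e'$. The range of the corresponding operator consists
of functions invariant under the subgroup of $O(D)\times O(n)$ that fixes $e$
and $e'$. As $P_j$ commutes with orthogonal maps, it sends these functions to
invariant polynomials of degree at most $j$. Those are polynomials of degree at
most $j$ in the four quantities above, and \eqref{eq:rank} follows.

Let $M=\sum_j2^{-j}P_j$. By \eqref{eq:rank}, the nuclear norm of $MH$ satisfies
\[
\|MH\|_{\mathrm{nuc}}\le\sum_{j\ge0}2^{-j}\sqrt m\,(j+1)^2L\lesssim L\sqrt m .
\]
For $S\subset\{1,\dots,D+n\}$, put $e_S(X)=\prod_{j\in S}\sin X_j$ and
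$\tilde e_S(X)=\prod_{j\in S}\sin2X_j$. Each of these two families is orthogonal
and consists of functions of norm at most $1$. Mehler's formula
$Mu(X)=\E\,u(X/2+\sqrt3\,\gamma/2)$, with $\gamma$ standard Gaussian, shows that
$e_S=e^{3|S|/2}M\tilde e_S$. The coefficient of $\prod_{j\in S}p_j$ in $\Phi_h$
is therefore
\[
c_S=\rho^{|S|}\ip{e_S}{He_S}=(\rho e^{3/2})^{|S|}\ip{\tilde e_S}{MHe_S}.
\]
Since $4\rho e^{3/2}<1$, we obtain
\[
\sum_S4^{|S|}|c_S|\le\sum_S|\ip{\tilde e_S}{MHe_S}|\le\|MH\|_{\mathrm{nuc}}
\lesssim L\sqrt m .
\]
Let $\Psi$ consist of the terms of $\Phi_h$ with $|S|\le k$. Then
\[
|\Phi_h-\Psi|+|\nabla(\Phi_h-\Psi)|\le\sum_{|S|>k}(1+|S|)|c_S|
\lesssim2^{-k}L\sqrt m .
\]
The left side is thus at most $L/d$ for some $k\lesssim\log(md)$. Together with
(a), this proves (b).
\end{proof}

\subsection{A functional that separates the target from polynomials}
\label{sub:test}

From now on, $\gamma$ is a standard Gaussian vector in $\R^D$. Let
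$\phi(s)=(e^{-1/2}-\cos s)/2$. This function is even, $1$-Lipschitz and bounded
by $1$, and its Gaussian mean is zero. For $\zeta\in\R^D$ and a function $\Psi$
on the cube, set
\begin{gather*}
Z(\zeta)=(\sin\zeta_j)_{j\le D},\qquad
Y(\zeta)=\big(\phi(\ip{a_i}{\zeta})\big)_{i\le n},\\
\Delta\Psi(\zeta):=\Psi(Z(\zeta),Y(\zeta))-\Psi(Z(\zeta),0).
\end{gather*}

\begin{lemma}\label{lem:signal}
There is an absolute constant $c_0>0$, independent of $c$, with
$\E\,\Delta\Phi_f(\gamma)\ge c_0$.
\end{lemma}

\begin{proof}
Let $\tau=(\E\sin^2\gamma_1)^2$, where $\gamma_1$ is the first coordinate of
$\gamma$. Under $\PP_p$, the variables $\sin X_j\sin X_j'$ are independent, with
means $\rho\tau p_j$ and second moments $\tau$. They equal the features
$(\xi,\eta)$ of $\Pi(X,X')$ unless one of the four projections moves its
argument. By Chebyshev's inequality and \eqref{eq:par}, this has probability
$\lesssim1/D\lesssim\eps$. As $|F_\infty|\le C_1$ on $\R^d$, it follows that
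\[
\Phi_{F_\infty}(z,y)=\frac{\rho\tau}{n}\sum_{i=1}^ny_i
\Big(\tau|v_i|^2+(\rho\tau)^2\sum_{j\ne l}v_{ij}v_{il}z_jz_l\Big)+O(\eps).
\]
We substitute $z=Z(\gamma)$ and $y=Y(\gamma)$ and take expectations. The terms
$\tau|v_i|^2$ drop out because $\E Y_i(\gamma)=0$. The identity
$\E[e^{\mathrm it\gamma_1}\sin\gamma_1]=\mathrm ie^{-(1+t^2)/2}\sinh t$ and
$|a_i|=1$ give, for $j\ne l$,
\[
\E[Y_i(\gamma)Z_j(\gamma)Z_l(\gamma)]=\tfrac12e^{-3/2}\sinh a_{ij}\sinh a_{il}.
\]
By Lemma \ref{lem:frame}(a),(b), and since $|\sinh t-t|\le|t|/500$ for
$|t|\le\theta\le1/10$,
\[
\Big(\sum_jv_{ij}\sinh a_{ij}\Big)^2-\sum_jv_{ij}^2\sinh^2a_{ij}
\ge0.49^2-0.05\ge\frac1{10}.
\]
Hence $\E\,\Delta\Phi_{F_\infty}(\gamma)\ge(\rho\tau)^3e^{-3/2}/20-O(\eps)$. The
claim follows because $|f-F_\infty/(4C_1)|\le\eps$ and $\eps$ is small.
\end{proof}

The next lemma is the core of the proof. For $\E\,\Delta\Psi$ to be large,
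$\partial\Psi/\partial y_i$ has to be correlated with $\phi(\ip{a_i}{\zeta})$.
If $\Psi$ has low degree, this derivative has only low frequencies in the
direction $a_i$, so it must become large far out in that direction. We move far
out in many of the directions $a_i$ at once. Then many partial derivatives are
large at the same point, which the bound on the gradient forbids.

\begin{lemma}\label{lem:key}
Let $k\ge1$ and $\lambda\in[0,1]$ with $\lambda k\le\sqrt n$. There is a random
vector $u\in\R^D$, independent of $\gamma$, with
\begin{equation}\label{eq:u}
\E|u|^2\lesssim\lambda^2D,\qquad\E\sum_{i=1}^n\ip{a_i}{u}^2\lesssim\lambda^2n,
\end{equation}
such that every multi-affine $\Psi$ of degree at most $k$ with
$|\nabla_y\Psi|\le L/\sqrt n$ satisfies
\[
|\E\,\Delta\Psi(\gamma+u)|\lesssim
L\lambda+L\,k\min\{k,1/\lambda\}\,\theta^2\sqrt n .
\]
Here $1/0=\infty$, and $u=0$ if $\lambda=0$.
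\end{lemma}

\begin{proof}
Let $\omega=k\theta$. Fix an even real Schwartz function $\kappa$ with
$\int\kappa(t)e^{\mathrm irt}\,dt=1$ for $|r|\le1$. Let $t_1,\dots,t_n$ have a
density proportional to $|\kappa''|$, and let $b_1,\dots,b_n\in\{0,1\}$ have mean
$\beta=\lambda^2k^2/n$. All these variables and $\gamma$ are taken to be
independent. Define
\[
u:=\frac1\omega\sum_{l=1}^nb_lt_la_l,\qquad
u^{(i)}:=\frac1\omega\sum_{l\ne i}b_lt_la_l .
\]
The $t_l$ are centered with finite variance. By Lemma \ref{lem:frame}(b),
\[
\E|u|^2\lesssim\frac{\beta n}{\omega^2},\qquad
\E\sum_i\ip{a_i}{u}^2\lesssim\frac{\beta}{\omega^2}(n+n^2\theta^2).
\]
Since $\theta^2\ge1/D\ge1/n$, this gives \eqref{eq:u}. For the same reason,
$\beta\le\omega^2$.

We next record an estimate in one variable. Let $F$ be a finite linear
combination of functions $s\mapsto e^{\mathrm irs}$ with $|r|\le\omega$. Then
$F(s)=\int F(s+t/\omega)\kappa(t)\,dt$, and hence
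$F''(s)=\omega^2\int F(s+t/\omega)\kappa''(t)\,dt$. Put
\[
R(s)=e^{s^2/2}\int_s^\infty(r-s)\phi(r)e^{-r^2/2}\,dr .
\]
The function $R$ is even, because $\phi$ is even with Gaussian mean zero. For
$s\ge0$ we have $|R(s)|\le\int_0^\infty te^{-t^2/2}\,dt=1$. Moreover,
$(R(s)e^{-s^2/2})''=\phi(s)e^{-s^2/2}$. If $s$ is a standard normal variable
independent of $t_i$, two integrations by parts therefore give
\begin{equation}\label{eq:bern}
|\E[\phi(s)F(s)]|=|\E[R(s)F''(s)]|\lesssim\omega^2\,\E|F(s+t_i/\omega)|.
\end{equation}

Now let $\Psi$ be as in the statement, and set
\[
G_i(\zeta):=\int_0^1\frac{\partial\Psi}{\partial y_i}(Z(\zeta),rY(\zeta))\,dr .
\]
Then $\Delta\Psi=\sum_iY_iG_i$ and $(\sum_iG_i^2)^{1/2}\le L/\sqrt n$ at every
point of $\R^D$. As $|Y_i(\gamma+u)-Y_i(\gamma)|\le|\ip{a_i}{u}|$, the
Cauchy--Schwarz inequality and \eqref{eq:u} yield
\begin{equation}\label{eq:split}
\E\,\Delta\Psi(\gamma+u)=\sum_{i=1}^n\E[Y_i(\gamma)G_i(\gamma+u)]+O(L\lambda).
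\end{equation}

Fix $i$, and let
\[
A_i:=\E\big|G_i(\gamma+u^{(i)}+t_ia_i/\omega)\big| .
\]
The polynomial $\partial\Psi/\partial y_i$ has degree less than $k$ and does not
involve $y_i$. Along any line $s\mapsto\zeta+sa_i$, the functions $Z_j$ and the
functions $Y_l$ with $l\ne i$ are trigonometric sums with frequencies in
$[-\theta,\theta]$, by Lemma \ref{lem:frame}(b). Hence
$s\mapsto G_i(\zeta+sa_i)$ is a trigonometric sum with frequencies in
$[-\omega,\omega]$. We condition on $u^{(i)}$ and on the component of $\gamma$
orthogonal to $a_i$, and apply \eqref{eq:bern} with $s=\ip{a_i}{\gamma}$. This
gives $|\E[Y_i(\gamma)G_i(\gamma+u^{(i)})]|\lesssim\omega^2A_i$. Separating the
cases $b_i=1$ and $b_i=0$, we conclude that
\begin{equation}\label{eq:one}
|\E[Y_i(\gamma)G_i(\gamma+u)]|\lesssim\beta A_i+\omega^2A_i
\le2k^2\theta^2A_i .
\end{equation}

It remains to bound $\sum_iA_i$. We always have $A_i\le L/\sqrt n$. If
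$\lambda>0$, then also
\[
\sum_iA_i=\frac1\beta\,\E\sum_ib_i|G_i(\gamma+u)|
\le\frac1\beta\,\frac{L}{\sqrt n}\,\E\Big(\sum_ib_i\Big)^{1/2}
\le\frac{L}{\sqrt\beta}=\frac{L\sqrt n}{\lambda k}.
\]
So $\sum_iA_i\le L\sqrt n\min\{1,1/(\lambda k)\}$. Inserting this and
\eqref{eq:one} into \eqref{eq:split} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: lower bounds}\label{sub:lower}

Let $h$ be as in (iii), and take $\Psi$ and $k\lesssim\log(md)$ from Lemma
\ref{lem:poly}(b). The asserted inequality is clear if $L>\sqrt d$ or
$k>\sqrt n$, so we exclude these cases. Let $\lambda\in(0,1]$, and take $u$ from
Lemma \ref{lem:key}. Lemma \ref{lem:poly}(a), applied to $f$, and \eqref{eq:u}
show that
\[
\E|\Delta\Phi_f(\gamma+u)-\Delta\Phi_f(\gamma)|
\le\frac{2\,\E|u|}{\sqrt D}
+\frac1{\sqrt n}\,\E\Big(\sum_i\ip{a_i}{u}^2\Big)^{1/2}\lesssim\lambda .
\]
Further, $|\Phi_f-\Psi|\le c+L/d\le2c$, and hence
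$|\Delta\Phi_f-\Delta\Psi|\le4c$. By Lemma \ref{lem:signal}, and Lemma
\ref{lem:key} with $2L$ in place of $L$,
\[
c_0\le4c+C_2L\lambda+C_2L\,k\min\{k,1/\lambda\}\,\theta^2\sqrt n
\]
for an absolute constant $C_2\ge c_0$. Choose $\lambda=c_0/(4C_2L)$. For
$c\le c_0/16$, the first two terms on the right add up to at most $c_0/2$, and
therefore
\[
1\lesssim L\,k\min\{k,L\}\,\theta^2\sqrt n .
\]
In view of \eqref{eq:par} and $k\lesssim\log(md)$, this is (iii).

For (iv), define probability measures $\mu$ and $\nu$ on $K$ by
\[
\int h\,d\mu=\E\,\Phi_h(Z(\gamma),Y(\gamma)),\qquad
\int h\,d\nu=\E\,\Phi_h(Z(\gamma),0)\qquad(h\in C(K)).
\]
Lemma \ref{lem:signal} says that $\int f\,d(\mu-\nu)\ge c_0\ge4c$. For
$h\in\mathcal R^m\cap\Lip_{1,K}$, Lemma \ref{lem:poly}(b) and Lemma
\ref{lem:key} with $\lambda=0$ give
\[
\int h\,d(\mu-\nu)=\E\,\Delta\Phi_h(\gamma)
\lesssim\frac1d+\log^2(md)\,\theta^2\sqrt n .
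\]
By \eqref{eq:par}, this is (iv). \qed

\section{Proof of Theorem \ref{thm:repair}}

Let $U$ be uniformly distributed on $K$. For a bounded measurable function $e$ on
$K$, put $Se(x)=\E\,e((1-\delta)x+\delta U)$ for $x\in K$. The symmetric
difference of $K$ and $K+v$ has volume at most $2|v|\Omega_{d-1}$, where
$\Omega_j$ is the volume of the unit ball of $\R^j$. Since
$\Omega_{d-1}\le\sqrt d\,\Omega_d$,
\begin{equation}\label{eq:smooth}
|Se(x)-Se(x')|\le\frac{2\sqrt d}{\delta}\,\|e\|_{\infty,K}\,|x-x'| .
\end{equation}
The function $Sf$ is $1$-Lipschitz and within $2\delta$ of $f$. By
\eqref{eq:smooth} with $e=g-f$, the function $Sg$ is
$(1+2\eps\sqrt d/\delta)$-Lipschitz and within $\eps+2\delta$ of $f$.

By rotation invariance, $Sg=\sum_i\tilde g_i(\ip{w_i}{\cdot})$ with
$\tilde g_i(t)=\E\,g_i((1-\delta)t+\delta U_1)$. Applying \eqref{eq:smooth} to
$e(x)=g_i'(x_1)$, we see that $\tilde g_i'$ is $2W\sqrt d/\delta$-Lipschitz on
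$[-1,1]$. Replace each $\tilde g_i$ by the network from Lemma \ref{lem:net}(a)
with $\sigma=\eps/m$. The result is a network $h$ of the stated width such that
$h-Sg$ is $\eps$-Lipschitz and bounded by $\eps$ on $K$. This proves the first
claim.

If $\eps\sqrt d\le1$, take $\delta=(\eps\sqrt d)^{1/2}\ge\eps\sqrt d$. Then $h$ has
width at most $Cm(1+mW/\eps^2)$, is $(1+3\delta)$-Lipschitz, and is within
$4\delta$ of $f$. The network $h(0)+(h-h(0))/(1+3\delta)$ is $1$-Lipschitz and
within $3\delta$ of $h$ on $K$, which gives the second claim. \qed

\appendix

\section{Approximation in the Lipschitz norm}

The upper bounds use the following quantitative form of standard approximation
results (compare \cite[Section 3]{pinkus} and \cite{barron}).

\begin{lemma}\label{lem:net}
\leavevmode
\begin{itemize}
\item[(a)] Let $u:[-1,1]\to\R$ have a $B$-Lipschitz derivative, and let
$\sigma>0$. There is a network $h$ in one variable, of width $O(1+B/\sigma)$,
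such that $u-h$ is $\sigma$-Lipschitz on $[-1,1]$ and vanishes at $0$.
\item[(b)] Let $u:\R^d\to\R$ satisfy $\|u\|_{\mathcal B}\le B$, where $B\ge2$, and
let $\sigma\in(0,1]$. There is a network $h\in N^m$ with
$m\le(dB/\sigma)^{O(1)}$ such that $u-h$ is $\sigma$-Lipschitz on $K$ and
vanishes at $0$. It can be written as an element of $\mathcal R^m$ whose
profiles are $2B$-Lipschitz on $[-1,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
In both parts, the value at $0$ is adjusted by the output bias.

(a) For the ReLU, interpolate $u$ linearly on a grid of mesh at most $\sigma/B$.
Now let $\varphi$ be smooth and not a polynomial. By Jackson's theorem, there is
a polynomial $P$ of degree $k\lesssim1+B/\sigma$ with $|u'-P'|\le\sigma/2$ on
$[-1,1]$. There is also a point $b$ with $\varphi^{(j)}(b)\ne0$ for all $j\ge0$
(see \cite[Section 3]{pinkus}). For $j\le k$, consider the $j$-th forward
difference quotient of $w\mapsto\varphi(wt+b)$ at $w=0$ with step $r$. As
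$r\to0$, it converges in $C^1([-1,1])$ to $t\mapsto\varphi^{(j)}(b)t^j$. It
involves only the neurons $\varphi(lrt+b)$ with $0\le l\le k$. Hence $P$ is a
$C^1$ limit of networks of width $k+1$.

(b) Assume $u\neq0$, and write
$u(x)=\sum_\omega|c_\omega|\cos(\ip{\omega}{x}+b_\omega)$. Draw $\omega$ with
probability $|c_\omega|(1+|\omega|)^2/\|u\|_{\mathcal B}$, and let
\[
V(x)=\|u\|_{\mathcal B}\,(1+|\omega|)^{-2}\cos(\ip{\omega}{x}+b_\omega).
\]
Then $\E V=u$, and the gradient and the Hessian of $V$ are bounded in norm by
$B$. Let $\bar V$ be the average of $J$ independent copies of $V$. Take a
$\sigma/(16B)$-net of $K$ with $(B/\sigma)^{O(d)}$ points. By Hoeffding's
inequality and a union bound, for some $J\lesssim d(B/\sigma)^3$ there is an
outcome with $|\ip{\nabla(u-\bar V)(x)}{e}|\le\sigma/4$ for all $x,e$ in the net.
This expression is $2B$-Lipschitz in each of $x,e\in K$, so
$|\nabla(u-\bar V)|\le\sigma/2$ on $K$. Finally, apply (a) with $\sigma/2$ to the
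profile of each of the $J$ copies.
\end{proof}

\end{document}
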